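# Identifying immunological and behavioral effects of vaccination when beliefs are confounded and change over time

Claude

*Autonomous unpublished manuscript*

## Abstract

A blinded vaccine trial measures risk in people who do not know what they received, whereas vaccination programs concern people who do. Stensrud, Nevo and Obolski identified the latter risks from a blinded trial that records each participant's belief about their assignment. They required a belief that is fixed over time and shares no unmeasured cause with the disease. We remove both requirements for participants who are capable of changing their mind. The argument uses a diary of beliefs and the incubation period of the disease, during which beliefs reveal unmeasured traits but cannot yet affect symptoms. Given these traits, beliefs follow a Markov chain with unknown, time-varying rates that satisfy a persistence condition. No outcome model, instrument or external proxy is needed. The earlier identification formula is a special case of ours. We also give sharp bounds, show that neither incubation nor persistence can be dropped, and construct weighted estimators for two submodels.

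## 1 Introduction

Vaccination can change the risk of disease through immunity and through behavior, since people who feel protected may take fewer precautions. Blinding is meant to suppress the second pathway. The efficacy reported by a blinded trial can therefore differ from the effect of the same vaccine given openly.

Stensrud, Nevo and Obolski [1] formalized this distinction by separating the injection from the message a participant receives about it. They showed that the risks under all combinations of injection and message are identified from a blinded two-arm trial, provided that participants report which treatment they believe they received. They considered a single belief per person, and conjectured that their methods extend to beliefs that vary over time.

Their result excludes unmeasured common causes of belief and disease. This is a serious restriction: an optimist may both assume that they were vaccinated and lead a more social life. Axelrod, Obolski and Nevo [2] allowed such causes and derived bounds. Without monotonicity or exclusion restrictions, their interval for each risk is as wide as the fraction of participants whose belief differs from the message of interest. This fraction will typically far exceed the risk itself. Other recent work uses off-target infections [3, 4] or proxies for unblinding [5] to study natural direct effects, which are different estimands.

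In this article we show that changes of mind can restore point identification under unmeasured confounding. First, we generalize Propositions 1 and 2 of [1] to time-varying, graded and confounded beliefs. This provides the conjectured longitudinal extension, without the sequential exchangeability that the g-formula [6] would require. Second, we find the exact identified set when some participants never change their mind, and show that identification can fail without either of our two key conditions. Third, we give estimators with finite-sample error bounds.

## 2 Preliminaries

Following [1], let $A\in\{0,1\}$ indicate vaccine or placebo. The message $M$ equals $1$ or $0$ if the participant is told that they received vaccine or placebo, and equals $-1$ under blinding. Let $L$ be discrete baseline covariates, let $S$ indicate an early side effect, and write $Z=(L,A,S)$. Participants are independent draws from one population, with no interference or loss to follow-up.

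Follow-up covers $[0,\tau]$ and starts after $S$ is recorded. Let $T\in(0,\infty]$ be the time of first symptoms, and let $Y=I(T\le\tau)$.

Beliefs take values in a finite set $\mathcal X$ containing $0$ (convinced of placebo) and $1$ (convinced of vaccine). Intermediate answers such as "don't know" are allowed. Let $B(t)$ be the belief a participant would hold at time $t$ if still free of symptoms. The path $B$ is a right-continuous step function, recorded in a diary until symptoms occur. Beliefs held after symptoms are unrestricted and are not used. The observed data are
$$O=\big(Z,\ \min(T,\tau),\ Y,\ \{B(t):t<T,\ t\le\tau\}\big).$$

Let $U$ be an unmeasured variable with values in a Polish space, and put $V=(Z,U)$. It may include personality, frailty, the immune response the participant would have to each injection, and the whole course of external circumstances. All functions of $V$ are taken to be jointly measurable in their arguments.

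In the hypothetical six-arm trial $\mathcal T_{VI}$, the variables $A$ and $M$ are randomized independently of each other and of $(L,U)$. We observe only the two arms with $M=-1$, and probabilities without subscripts refer to these arms. A quantity is *identified* if it has the same value in any two models that satisfy the stated assumptions and give the same law of $O$.

## 3 Causal effects and identification

### 3.1 Target effects and a single belief measurement

The targets are $\mathbb E(Y^{a,m})=\mathbb E_{VI}(Y\mid A=a,M=m)$ for $a,m\in\{0,1\}$. Contrasts in $a$ quantify immunological effects, and contrasts in $m$ quantify behavioral effects. The total efficacy is $VE_t=1-\mathbb E(Y^{1,1})/\mathbb E(Y^{0,0})$.

For a fixed binary belief, Proposition 2 of [1] states that
$$\mathbb E(Y^{a,m})=\sum_{l,s}\mathbb E(Y\mid L=l,A=a,S=s,B=m)\,p_a(l,s),\tag{1}$$
where $p_a(l,s)=\Pr(S=s\mid L=l,A=a)\Pr(L=l)$. It assumes positivity, that $B=M$ whenever $M\ne-1$, and that $Y\perp M\mid Z,B$ and $S\perp M\mid L,A$ in $\mathcal T_{VI}$. Proposition 1 of [1] is the version without $S$.

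### 3.2 Conditions that allow unmeasured confounding

Our first two assumptions correspond to those of [1], except that the independencies need only hold given $U$.

**Assumption 1 (Belief determinism).** If $M=m\in\{0,1\}$, then $B(t)=m$ for all $t$.

**Assumption 2 (Dismissible components given $U$).** In $\mathcal T_{VI}$, $S\perp M\mid L,A,U$ and $T\perp M\mid V,B$.

Assumption 2 permits arrows from $U$ into $S$, $B$ and $T$ simultaneously. Fix a regular conditional distribution of $T$ and write
$$Q_u(b\mid V)={\Pr}_{VI}(T>u\mid V,B=b).$$
We write $Q_u(m\mid V)$ when $b$ is constantly $m$.

**Assumption 3 (Belief dynamics).** Given $V$ and $M=-1$, the belief is a Markov chain with initial distribution $\pi$ and transition rates $q_{xy}(t)$, $x\neq y$, all depending on $V$. Either all rates vanish, and the participant is a *stayer*, or all are positive and continuously differentiable on $[0,\tau]$, and the participant is a *mover*. The rates and their derivatives are bounded uniformly in $V$.

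The terms mover and stayer come from [7]. This status is not observed, because a mover may happen to keep one belief throughout. The Markov property is required only given $V$, so the observed diaries need not be Markov.

Let $b_{i,\varepsilon}$ be the path equal to $i$ on $[0,\varepsilon)$ and to $m$ afterwards.

**Assumption 4 (Incubation).** There is a $\delta>0$ such that, for every mover and every $u\in(0,\tau]$:

(i) $Q_u(b\mid V)$ depends on $b$ only through its restriction to $[0,u-\delta)$;

(ii) $Q_u(b_{i,\varepsilon}\mid V)\to Q_u(m\mid V)$ as $\varepsilon\downarrow0$, for all $i\in\mathcal X$ and $m\in\{0,1\}$.

Both parts hold if the hazard of infection is any bounded function of time, $V$ and the current belief, and symptoms follow after a delay of at least $\delta$ that beliefs do not affect. Thus waning, epidemic waves and effect modification by $U$ are unrestricted.

The *bridges* of a mover on an interval are the laws of their belief chain on that interval, conditional on each possible pair of first and last values. Bridges depend only on the rates.

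**Assumption 5 (Persistence).** If two movers with the same $Z$ have the same bridges on some interval $[t_1,t_2]$ with $t_1<t_2$, then they have the same bridges on $[0,t_2]$.

Differences in how people change their minds may appear and may fade, but they may not disappear exactly. Section 3.5 gives broad sufficient conditions.

Finally, we retain the requirement of no unmeasured confounding, but only for stayers.

**Assumption 6 (Stayers).** In every stratum of $Z$ that contains stayers, $B(0)$ is independent of $U$ among the stayers, and takes each of the values $0$ and $1$ with positive probability among them.

### 3.3 Identification from the two-arm trial

For each stratum $z$, define
$$\begin{aligned}
h(z)&=\Pr(\text{mover}\mid z), & H_m(z)&=\mathbb E\big[I(\text{mover})\{1-Q_\tau(m\mid V)\}\mid z\big],\\
c_m(z)&=\Pr(\text{stayer},B(0)=m\mid z), & C_m(z)&=\Pr(\text{stayer},B(0)=m,Y=1\mid z).
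\end{aligned}$$
Here $H_m$ is the contribution of all movers to the risk under message $m$. It includes movers who never report belief $m$. The next proposition is our main result.

**Proposition 1.** *Under Assumptions 1–5, the functions $h,H_m,c_m,C_m$ are identified. If Assumption 6 also holds, then $\mathbb E(Y^{a,m})$ is identified for all $a,m\in\{0,1\}$ by*
$$\mathbb E(Y^{a,m})=\sum_{l,s}\left[H_m(z)+\{1-h(z)\}\frac{C_m(z)}{c_m(z)}\right]p_a(l,s),\qquad z=(l,a,s),\tag{2}$$
*where the second term is zero if $h(z)=1$.*

All proofs are in the Appendix. The investigator does not need to know $\delta$, the bound on the rates, the family of rate functions, or the dimension or distribution of $U$. Replacing $\tau$ by an earlier time identifies the whole cumulative incidence curve.

Proposition 1 contains the results of [1]. In their setting everyone is a stayer, and we may take $U$ constant and $T\in\{\tau,\infty\}$. Assumptions 3–5 then hold trivially, Assumptions 1, 2 and 6 follow from theirs, and (2) becomes (1). At the other extreme, if everyone is a mover, Assumption 6 is vacuous. The risks are then identified even though both the initial belief and every later change may be confounded.

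To see why, consider people who are free of symptoms at time $u$. Their beliefs during the preceding $\delta$ time units cannot have affected this status. The frequencies of one, two or more brief changes of mind in that window therefore give all moments of certain combinations of their latent rates. These combinations determine the bridges on the window. Persistence lets us join overlapping windows and recover the bridges on $[0,u]$. Given its bridges and its endpoints, a belief path is unconfounded, so it can be weighted by its inverse probability. Equation (A7) gives the resulting formula.

### 3.4 Sharp bounds when stayers are also confounded

Define
$$\psi_{a,m}=\sum_{l,s}\{H_m(z)+C_m(z)\}p_a(l,s),\qquad d_{a,m}=\sum_{l,s}\{1-h(z)-c_m(z)\}p_a(l,s).$$

**Proposition 2.** *Under Assumptions 1–5, the set of values of the four risks $\mathbb E(Y^{a,m})$ that are compatible with the law of $O$ is exactly*
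$$\prod_{a,m\in\{0,1\}}[\psi_{a,m},\ \psi_{a,m}+d_{a,m}].$$
*In particular, $\mathbb E(Y^{a,m})$ is point identified if and only if $d_{a,m}=\Pr(\text{stayer},B(0)\ne m\mid A=a)$ is zero.*

When everyone is a stayer, these are the worst-case intervals [8] behind Proposition 1 of [2], with width $\Pr(B(0)\ne m\mid A=a)$. Proposition 2 removes every mover from this width.

### 3.5 Scope and necessity of the conditions

**Proposition 3.** *Under Assumption 3, Assumption 5 holds if, in each stratum of $Z$, the movers' rates belong to one of the following classes.*

*(a) Each $q_{xy}(t)$ is real analytic on $[0,\tau]$, with arbitrary dependence on $U$.*

*(b) $q_{xy}(t)=\alpha_{xy}(U)g_{xy}(t)$, with unknown functions $g_{xy}$ and arbitrarily dependent frailties $\alpha_{xy}$.*

*(c) $q_{xy}(t)=\alpha_{xy}\exp\{I(x=0)\beta\phi(t-\zeta)\}$, where $\phi(t)=\max(t,0)^2e^{-t}$ and $(\alpha,\beta,\zeta)$ depends arbitrarily on $U$.*

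Class (c) describes a time-varying unmeasured confounder. An event at a person-specific time $\zeta$ has a fading influence on beliefs, and it may affect the risk of disease in any way.

**Proposition 4.** *Let $\mathcal X=\{0,1\}$ and let everyone be a mover. Neither $\mathbb E(Y^{a,0})$ nor $\mathbb E(Y^{a,1})$ is identified if we keep the other assumptions and either*

*(a) allow $\delta=0$, even with constant rates and a hazard that depends only on $U$ and the current belief; or*

*(b) omit Assumption 5, even with a known $\delta\in(0,\tau)$.*

An arbitrarily short incubation period therefore gives identification, whereas an incubation period of zero does not.

## 4 Estimation

### 4.1 Weighted estimator

Given $n$ participants in arm $a$ and a weight function $W$, consider
$$\hat\nu_{a,m}=1-\frac1n\sum_{k=1}^nW(B_k)(1-Y_k).\tag{3}$$
Only the diaries of non-cases enter, and these are complete. Let
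$$\omega(\gamma)=\mathbb E\Big[\max_i\operatorname*{ess\,sup}_{0<\varepsilon<\gamma}\big|Q_\tau(b_{i,\varepsilon}\mid V)-Q_\tau(m\mid V)\big|\ \Big|\ A=a\Big].$$
In an arm without stayers, $\omega(\gamma)\to0$ as $\gamma\downarrow0$ by Assumption 4(ii).

**Proposition 5.** *Let Assumptions 1–4 hold with known $\delta$. Suppose that the rates of everyone in arm $a$ lie in a known set $\Theta$ of positive rate functions, compact in $C^1$, any two members of which satisfy the implication in Assumption 5. For each $\gamma\in(0,\tau)$ there is a bounded weight $W_\gamma$, depending only on $(\Theta,\delta,\tau,m,\gamma)$, for which (3) estimates $\mathbb E(Y^{a,m})$ with root mean squared error at most*
$$\gamma+\omega(\gamma)+\|W_\gamma\|_\infty/\sqrt n.$$
*Hence (3) is consistent if $\gamma\downarrow0$ sufficiently slowly.*

For example, $\Theta$ may consist of all constant rates in a compact subinterval of $(0,\infty)$.

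### 4.2 An explicit estimator when the first belief is unconfounded

Suppose that $B(0)\perp U\mid Z$, but that later changes of mind are confounded. Suppose also that the total rate of leaving belief $m$ is a person-specific constant $\alpha(V)\in[0,\bar\alpha]$. We then need only the time $D$ of the first change of mind, with $D=\infty$ if there is none. For a known $\delta<\tau$ and $j=0,\dots,J$, put
$$t_j=\tau-\frac\delta2+\frac\delta2\cos\frac{j\pi}J,\qquad \lambda_j=\prod_{k\ne j}\frac{t_k}{t_k-t_j},\qquad W=\sum_{j=0}^J\lambda_jI(D>t_j).$$

**Proposition 6.** *Under these conditions and Assumptions 1–4, apply (3) to $n$ participants with $Z=z$ and $B(0)=m$. It estimates the stratum risk $\mathbb E\{1-Q_\tau(m\mid V)\mid z\}$ with root mean squared error at most*
$$\frac{(\bar\alpha\tau)^{J+1}}{(J+1)!}+\frac{(4\tau/\delta)^J}{\sqrt n}.$$
*For $J=\lceil\log n/\log\log n\rceil$, this is $n^{-1/2+o(1)}$.*

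## 5 Example

Consider a trial with binary beliefs, no covariates or side effects, and $\tau-\delta=1$. Half of the participants are optimists, with $q_{01}=0.8$, $q_{10}=0.2$ and $\pi_1=0.8$. The others are pessimists, with $q_{01}=0.2$, $q_{10}=0.8$ and $\pi_1=0.2$. Cases occur at time $\tau$ with probability
$$r_U\times0.4^A\times(1+\bar B/2),\qquad \bar B=\int_0^1B(t)\,dt,$$
where $r_U$ is $0.15$ for optimists and $0.05$ for pessimists. Then $\mathbb E(Y^{0,0})=0.10$ and $\mathbb E(Y^{1,1})=0.06$.

The table gives population values. The methods of [1] and [2] presuppose a single belief, so we evaluate them at $B(0)$, using $\mathbb E\{\bar B\mid U,B(0)\}=\pi_1+\{B(0)-\pi_1\}(1-e^{-1})$.

| Method | Value for $VE_t$ |
|---|---|
| True value, identified by Proposition 1 | $0.40$ |
| Conventional blinded comparison | $0.60$ |
| Formula (1) | $0.003$ |
| Linear programming bounds [2, Proposition 1] | $[-13.17,\ 0.93]$ |
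| Monotonicity bounds [2, Proposition 2] | $[0.003,\ 0.60]$ |

The identification can be followed by hand. For $t\in[\tau-\delta,\tau]$, the placebo arm reveals
$$\Pr(Y=0,\ B=0\text{ on }[0,t]\mid A=0)=0.085e^{-0.8t}+0.38e^{-0.2t}.$$
For people who start at belief $1$ and abandon it immediately, the corresponding density is $0.068e^{-0.8t}+0.076e^{-0.2t}$. Changes of mind within the window reveal that the two components return to belief $0$ at rates $0.2$ and $0.8$. Therefore
$$1-\mathbb E(Y^{0,0})=0.085+0.38+0.068/0.2+0.076/0.8=0.90.$$

## 6 Discussion

We have shown that a blinded trial with a belief diary can identify immunological, behavioral and total effects of vaccination when beliefs share unmeasured causes with the disease. Under our conditions, such confounding obstructs identification only for people who cannot change their mind.

Several ingredients come from earlier work. The six-arm trial and the estimands are from [1]. Exposures that occur too late to affect an outcome were proposed as negative controls by Flanders et al. [9]. Proximal methods [10] obtain identification from two proxies and completeness conditions. Here the diary is the only proxy, and the required uniqueness is proved. Recovering a confounder from repeated treatments is also the idea of [11], and it fails in general [12]; Proposition 4(a) is a failure of the same kind. Multiple-spell and timing-of-events models [13, 14] identify effects under unmeasured heterogeneity, but impose multiplicative structure on the outcome hazard, which we do not. The description of bridges by *reciprocal characteristics*, and their appearance in brief excursions, is due to Conforti and Léonard [15]. Our contribution is to recover the outcome-weighted distribution of these characteristics from diaries that end at symptom onset, and to join the windows without knowing the family of rates.

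The approach has limitations. First, it requires an accurate diary in continuous time. With a single recorded belief, our results do not improve on [2]. Second, Assumptions 3 and 5 are substantive. For example, the Markov condition can fail if risky behavior leads to a known exposure without illness, which later changes the belief. Third, identification relies on extrapolation from short windows and on rare changes of mind. The weights can be very large when $\delta/\tau$ is small, and very slow movers are hard to distinguish from stayers. We give no estimator for the full model of Proposition 1, and we claim a convergence rate only in Proposition 6.

## References

1. M. Stensrud, D. Nevo and U. Obolski. Distinguishing immunological and behavioral effects of vaccination. arXiv:2311.08335, 2023.
2. R. Axelrod, U. Obolski and D. Nevo. Nonparametric bounds for vaccine effects in randomized trials. arXiv:2510.25296, 2025.
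3. B. P. Gonçalves, P. L. Olliaro, S. G. Sullivan and B. J. Cowling. Natural direct effects of vaccines and post-vaccination behaviour. arXiv:2602.15095, 2026.
4. L. Etievant. Using nontargeted HPV infections in studies with risk compensation. arXiv:2605.11768, 2026.
5. D. A. Xu et al. Proximal reconciliation of conflicting trials with unmeasured unblinding. arXiv:2611.39063, 2026.
6. J. Robins. A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling* 7, 1986.
7. I. Blumen, M. Kogan and P. J. McCarthy. *The Industrial Mobility of Labor as a Probability Process*. Cornell University, 1955.
8. C. F. Manski. Nonparametric bounds on treatment effects. *American Economic Review* 80, 1990.
9. W. D. Flanders et al. A method for detection of residual confounding in time-series and other observational studies. *Epidemiology* 22, 2011.
10. W. Miao, Z. Geng and E. J. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105, 2018.
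11. Y. Wang and D. M. Blei. The blessings of multiple causes. *Journal of the American Statistical Association* 114, 2019.
12. A. D'Amour. On multi-cause approaches to causal inference with unobserved confounding. *AISTATS*, 2019.
13. B. E. Honoré. Identification results for duration models with multiple spells. *Review of Economic Studies* 60, 1993.
14. J. H. Abbring and G. J. van den Berg. The nonparametric identification of treatment effects in duration models. *Econometrica* 71, 2003.
15. G. Conforti and C. Léonard. Reciprocal classes of random walks on graphs. arXiv:1505.01323, 2015.
16. P. G. Hoel and A. Levine. Optimal spacing and weighting in polynomial prediction. *Annals of Mathematical Statistics* 35, 1964.

## Appendix: Proofs

### A.1 Three lemmas

Fix $m\in\{0,1\}$ and a stratum $z$ of positive probability. All expectations in this subsection are conditional on $Z=z$.

For a mover, let $q_x=\sum_{y\ne x}q_{xy}$. Put $f_m=1$ and $f_x=q_{xm}$ for $x\ne m$. For $x\ne m$ and $y\ne x$, define the functions of time
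$$\rho_{xy}=q_{mx}q_{xy}f_y,\qquad \rho_x=\rho_{xm}=q_{mx}q_{xm},\qquad \eta_x=q_{mx}q_{xm}'+\rho_x(q_m-q_x).$$
We call $\xi=(\rho_{xy},\eta_x)$ the *characteristics* of the mover. They are continuous in time and bounded uniformly in $V$. With the conventions $\rho_m=1$ and $\eta_m=0$, they determine
$$r_{xy}:=\frac{q_{xy}f_y}{f_x}=\begin{cases}\rho_y,&x=m,\\ \rho_{xy}/\rho_x,&x\ne m,\end{cases}\qquad \chi_x:=\frac{f_x'}{f_x}+q_m-q_x=\frac{\eta_x}{\rho_x}.$$

Consider a path $b$ on $[0,u]$ with successive states $i=x_0,\dots,x_N=j$ and jump times $t_1<\dots<t_N$. With respect to counting measure on state sequences and Lebesgue measure on jump times, its density given $V$ is
$$\pi_i\prod_{p=1}^Nq_{x_{p-1}x_p}(t_p)\,e^{-\int_0^uq_{b(t)}(t)dt}=\pi_i\,e^{-\int_0^uq_m}\,\frac{f_i(0)}{f_j(u)}\,F_b(\xi),\tag{A1}$$
where
$$F_b(\xi)=\prod_{p=1}^Nr_{x_{p-1}x_p}(t_p)\,e^{\int_0^u\chi_{b(t)}(t)dt}.$$
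Indeed, integrating $f_x'/f_x$ over each sojourn cancels all factors $f_x(t_p)$ and leaves $f_j(u)/f_i(0)$. Define
$$v^u_{ij}=\pi_i\,e^{-\int_0^uq_m}f_i(0)\frac{\rho_j(u)}{f_j(u)},\qquad G^u_{ij}(\xi)=\frac1{\rho_j(u)}\int_{b(0)=i,\ b(u)=j}F_b(\xi)\,db.$$
The factor $\rho_j/f_j$ equals $q_{mj}$ for $j\ne m$ and $1$ for $j=m$, so $v_{ij}^u$ is bounded. The function $G_{ij}^u$ is positive and depends only on $\xi|_{[0,u]}$. It is continuous in the uniform norm, because paths with $N$ jumps contribute at most $C^{N+1}/N!$ for a locally uniform constant $C$. Integrating (A1) over all paths gives
$$\sum_{i,j}v^u_{ij}\,G^u_{ij}(\xi)=1.\tag{A2}$$

An *excursion* $e$ is a piece of path of the form $m\to x\to m$ or $m\to x\to y\to m$, together with its jump times. Inserting it into a period spent at $m$ multiplies the density by a factor $k(e)$. For the first form, with jumps at $t<t'$,
$$k(e)=q_{mx}(t)\,q_{xm}(t')\exp\int_t^{t'}(q_m-q_x).$$
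For the second form, $k(e)$ is the product of the three jump rates and the analogous exponential. As an excursion shrinks to its starting time $t$,
$$k(e)\to\rho_x(t),\quad \partial_{t'}k(e)\to\eta_x(t)\quad\text{(first form)};\qquad k(e)\to\rho_{xy}(t)\quad\text{(second form)}.\tag{A3}$$

The first lemma is a version of [15, Corollary 2.5]. We include its short proof.

**Lemma A1.** *Two movers have the same bridges on a nondegenerate interval if and only if their characteristics agree on it.*

*Proof.* Factorization (A1) holds on any interval. Given the endpoints, the path density is proportional to $F_b(\xi)$, so the characteristics determine the bridges. Conversely, in the bridge from $m$ to $m$, the density of a path with one excursion $e$, divided by the probability of the constant path, is $k(e)$. This is continuous in the jump times, so the bridge determines it everywhere. Now apply (A3). ∎

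For $u\in(0,\tau]$, let $I_u=[\max(u-\delta,0),u]$. Define finite measures on the space of continuous vector-valued functions on $I_u$ by
$$\mu^u_{ij}(\cdot)=\mathbb E\big[w^u_{ij}\,I(\xi|_{I_u}\in\cdot)\big],\qquad w^u_{ij}=I(\text{mover})\,Q_u(m\mid V)\,v^u_{ij}.$$
Let $P$ and $P^*$ be two models that satisfy Assumptions 1–5 and give the same law of $O$. Assumption 4 remains true when $\delta$ is decreased, so we use a common $\delta$.

**Lemma A2.** *The measures $\mu^u_{ij}$ are the same under $P$ and $P^*$.*

*Proof.* The measure $\Pr(T>u,\ B|_{[0,u]}\in\cdot)$ is observed. Consider paths that equal $m$ except for the following pieces, in this order:

- an initial spell $[0,\varepsilon)$ in state $i$, absent if $i=m$;
- excursions $e_1,\dots,e_N$ in the interior of $I_u$, where $N\ge1$;
- a final spell $[u-\varepsilon',u]$ in state $j$, absent if $j=m$.

Stayers produce no such paths. Each such path agrees with $b_{i,\varepsilon}$ on $[0,u-\delta)$. By Assumption 4(i), the observed measure has density
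$$\mathbb E\Big[I(\text{mover})\,Q_u(b_{i,\varepsilon}\mid V)\,v^u_{ij}(\varepsilon,\varepsilon')\prod_{p=1}^Nk(e_p)\Big]\tag{A4}$$
on these paths. Here $v^u_{ij}(\varepsilon,\varepsilon')$ is obtained from $v^u_{ij}$ by two replacements. If $i\ne m$, replace $q_{im}(0)$ by $q_{im}(\varepsilon)\exp\int_0^\varepsilon(q_m-q_i)$. If $j\ne m$, replace $q_{mj}(u)$ by $q_{mj}(u-\varepsilon')\exp\int_{u-\varepsilon'}^u(q_m-q_j)$.

The two models give the same value of (A4) almost everywhere. For fixed $\varepsilon$, it is continuous in the other jump times by dominated convergence. By Fubini's theorem, for almost every $\varepsilon$ the values therefore agree at all admissible choices of the other jump times. Let $\varepsilon\downarrow0$ along such values, and let $\varepsilon'\downarrow0$. Assumption 4(ii) and dominated convergence show that
$$\mathbb E\Big[w^u_{ij}\prod_{p=1}^Nk(e_p)\Big]\tag{A5}$$
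is the same in both models.

Differentiate (A5) with respect to the return times of any subset of the excursions of the first form. This is allowed because the factors and their derivatives are uniformly bounded. Then shrink each excursion to its starting time. By (A3), the two models agree on the $\mu^u_{ij}$-integral of any product of $N\ge1$ components of $\xi$, evaluated at distinct interior times of $I_u$. By continuity, the same holds for repeated times and for endpoints.

Fix $x\ne m$. We have shown that the finite measure $\rho_x(u)\,\mu^u_{ij}(d\xi)$ has the same mixed moments in both models, including its total mass. The coordinates of $\xi$ are bounded, so these moments determine all finite-dimensional marginals. The marginals determine the measure, since evaluations generate the Borel sets of the space of continuous functions. Dividing by $\rho_x(u)>0$ completes the proof. ∎

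**Lemma A3.** *For every $u\in(0,\tau]$, the quantity $\mathbb E\{I(\text{mover})Q_u(m\mid V)\}$ is the same under $P$ and $P^*$.*

*Proof.* By Lusin's theorem applied to $V\mapsto\xi$, there is a $\sigma$-compact set $\mathcal K$, consisting of characteristics of movers in $P^*$, that contains $\xi$ for $P^*$-almost every mover. For an interval $I$, let $\mathcal K_I$ be the set of restrictions of its members to $I$. This set is $\sigma$-compact, and hence Borel.

By Assumption 5 for $P^*$ and Lemma A1, restriction from $\mathcal K_{[0,u]}$ to $\mathcal K_{I_u}$ is a bijection. Its inverse $\mathcal E_u$ is Borel, because it is continuous on the image of each compact piece.

We claim that
$$\xi|_{[0,u]}\in\mathcal K_{[0,u]}\quad\text{for }P\text{-almost every mover with }Q_u(m\mid V)>0.\tag{A6}$$
Choose $0<u_1<\dots<u_R=u$ with $u_1\le\delta$ and $u_{p+1}-u_p<\delta$. By Lemma A2, the measure $\sum_i\mu^{u_p}_{im}$ is concentrated on $\mathcal K_{I_{u_p}}$ under $P$ as well as under $P^*$. For a mover with $Q_u(m\mid V)>0$, its weight $Q_{u_p}(m\mid V)\sum_iv^{u_p}_{im}$ is positive, because $Q_{u_p}\ge Q_u$. Thus, for $P$-almost every such mover, there are $\xi_1,\dots,\xi_R\in\mathcal K$ with $\xi_p=\xi$ on $I_{u_p}$.

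The functions $\xi_p$ and $\xi_{p+1}$ agree on $I_{u_p}\cap I_{u_{p+1}}$, which is a nondegenerate interval ending at $u_p$. By persistence in $P^*$, they agree on $[0,u_p]$. Since $I_{u_1}=[0,u_1]$, induction gives $\xi_p=\xi$ on $[0,u_p]$ for every $p$. This proves (A6).

The analogue of (A6) under $P^*$ holds by the choice of $\mathcal K$. In both models, therefore, $\xi|_{[0,u]}=\mathcal E_u(\xi|_{I_u})$ for almost every mover with $Q_u(m\mid V)>0$. Multiplying (A2) by $I(\text{mover})Q_u(m\mid V)$ and taking expectations gives
$$\mathbb E\{I(\text{mover})Q_u(m\mid V)\}=\sum_{i,j}\int G^u_{ij}\{\mathcal E_u(\sigma)\}\,\mu^u_{ij}(d\sigma)\tag{A7}$$
in both models. The right side is the same in both by Lemma A2. ∎

### A.2 Proof of Proposition 1

Since $T>0$, we have $Q_u(m\mid V)\to1$ as $u\downarrow0$. Lemma A3 therefore identifies $h(z)$ by letting $u\downarrow0$, and then $H_m(z)$ by taking $u=\tau$.

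The total mass of $\mu^u_{mm}$ is $\Pr(\text{mover},\,T>u,\,B=m\text{ on }[0,u]\mid z)$, and it is identified by Lemma A2. Subtracting it from the observed $\Pr(T>u,\,B=m\text{ on }[0,u]\mid z)$ identifies $\Pr(\text{stayer},\,B(0)=m,\,T>u\mid z)$. Letting $u\downarrow0$ and taking $u=\tau$ identifies $c_m(z)$ and $C_m(z)$.

By randomization and the first part of Assumption 2, the law of $V$ given $A=a$ is the same for every message. Assumption 1 and the second part of Assumption 2 then give
$$\mathbb E(Y^{a,m})=\sum_{l,s}\mathbb E\{1-Q_\tau(m\mid V)\mid z\}\,p_a(l,s).\tag{A8}$$
Movers contribute $H_m(z)$ to the conditional expectation. Under Assumption 6, in a stratum with stayers,
$$\mathbb E\{1-Q_\tau(m\mid V)\mid\text{stayer},z\}=\mathbb E\{Y\mid\text{stayer},B(0)=m,z\}=C_m(z)/c_m(z).$$
This proves (2). ∎

### A.3 Proof of Proposition 2

Take any compatible model. Enlarge $U$ by an independent uniform variable, and use it to generate $B(0)$ from $\pi$ in the blinded arms. This preserves the rates, $Q$, the targets, the law of $O$ and Assumptions 1–5. The initial belief under blinding is now a function of $V$.

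In (A8), the movers and the stayers with initial belief $m$ together contribute $\psi_{a,m}$. The remaining stayers have probability $d_{a,m}$, so they contribute between $0$ and $d_{a,m}$. Both $\psi_{a,m}$ and $d_{a,m}$ are identified by Proposition 1.

For sharpness, choose any four numbers $\kappa_{a,m}\in[0,1]$. For stayers in arm $a$ whose initial belief differs from $m$, redefine the law of $T$ under the constant path $m$: let $T=\tau$ with probability $\kappa_{a,m}$, and $T=\infty$ otherwise. These participants never follow that path under blinding, so the law of $O$ is unchanged. Assumptions 1–5 still hold. The four changes concern distinct pairs of arm and path, and together they give $\mathbb E(Y^{a,m})=\psi_{a,m}+\kappa_{a,m}d_{a,m}$. ∎

### A.4 Proof of Proposition 3

By Lemma A1, consider rates $q$ and $\tilde q$ whose characteristics agree on $[t_1,t_2]$.

(a) The characteristics are analytic, so they agree everywhere.

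(b) The ratios $\kappa_x=f_x/\tilde f_x$ are constant in time. On $[t_1,t_2]$, equality of the $r_{xy}$ gives $\tilde q_{xy}=q_{xy}\kappa_y/\kappa_x$. Equality of the $\chi_x$ shows that
$$q_x-\tilde q_x=\sum_{y\ne x}q_{xy}(1-\kappa_y/\kappa_x)$$
does not depend on $x$. If the $\kappa_x$ were not all equal, this sum would be positive at a maximizer of $\kappa_x$ and negative at a minimizer. Hence they are all equal, so $\alpha=\tilde\alpha$ and the rates agree everywhere.

(c) The product $q_{01}q_{10}$ is a component of $\xi$. On a sufficiently short interval ending at $t_2$, its logarithm is
$$\log(\alpha_{01}\alpha_{10})+I(\zeta<t_2)\,\beta e^{\zeta}(t-\zeta)^2e^{-t}.$$
The functions $1,e^{-t},te^{-t},t^2e^{-t}$ are linearly independent. Thus the polynomial $I(\zeta<t_2)\beta e^\zeta(t-\zeta)^2$ is the same for both movers. If it is zero, $\beta\phi(\cdot-\zeta)$ vanishes on $[0,t_2]$ for both. Otherwise it determines $(\beta,\zeta)$. In either case the two movers have the form (b) on $[0,t_2]$ with common functions $g_{xy}$, and part (b) applies. ∎

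### A.5 Proof of Proposition 4

(a) We use a Doob transform of a killed chain. Let $B(0)=0$, $q_{01}=U$ and $q_{10}=1/U$. Let the hazard of $T$ be $2-U$ at belief $0$ and $2-1/U$ at belief $1$. The total event rate is $2$ in both states.

Given $U$, the density of following $b$ without symptoms until time $u$ is $U^{b(u)}e^{-2u}$. The density of following $b$ and developing symptoms at $u$ is $(2-U)e^{-2u}$ if $b(u)=0$, and $(2U-1)e^{-2u}$ if $b(u)=1$. All these expressions are affine in $U$. The model with $U=1$ and the model with $U$ uniform on $\{1/2,3/2\}$ therefore give the same law of $O$. Both satisfy the assumptions with $\delta=0$, where persistence follows from Proposition 3.

In the first model, $1-\mathbb E(Y^{a,m})=e^{-\tau}$ for both messages. In the second, it equals $e^{-\tau}\cosh(\tau/2)$ for $m=0$, and $(1+e^{-4\tau/3})/2\ge e^{-2\tau/3}$ for $m=1$. Both values exceed $e^{-\tau}$.

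(b) Let $U$ and $B(0)$ be independent and uniform on $\{0,1\}$. Let $q_{01}=q_{10}=1+Ug(t)$, where $g\ge0$ is a nonzero smooth function with compact support in $(0,\tau-\delta)$. For a path $b$ with jump times $t_p$,
$$\Pr(U=1\mid B=b)=\frac{R(b)}{1+R(b)},\qquad R(b)=e^{-\int g}\prod_p\{1+g(t_p)\}.$$
Let $T\in\{\tau,\infty\}$. In the first model, set $Y=U$. In the second, let $Y=1$ with probability $R(B)/\{1+R(B)\}$ given $(U,B)$. The two models give the same joint law of $(B,Y)$.

Both satisfy Assumption 4, because $R$ depends only on the path before $\tau-\delta$ and $g$ vanishes near zero. For either message, the risk is $1/2$ in the first model and $1/(1+e^{\int g})<1/2$ in the second. ∎

### A.6 Proof of Proposition 5

Take $u=\tau$ and omit this superscript. The characteristics of $\Theta$ form a compact set. Restriction to $I_\tau$ is injective on this set by persistence, so it is a homeomorphism onto its image. Hence each $G_{ij}$ is a positive continuous function of $\xi|_{I_\tau}$.

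Polynomials without constant term in finitely many evaluations of $\xi|_{I_\tau}$ form an algebra that separates points. It vanishes nowhere, because $\rho_x>0$. By the Stone–Weierstrass theorem, such polynomials approximate $G_{ij}$ uniformly over $\Theta$. By equicontinuity, the evaluation times within each monomial may be taken distinct and interior to $I_\tau$.

Compactness in $C^1$ makes the limits (A3) uniform over $\Theta$. Thus each $\rho_{xy}(t)$ is a uniform limit of averages of $k(e)$ over excursions near $t$. Each $\eta_x(t)$ is a uniform limit of difference quotients of such averages. Taking products over disjoint neighborhoods, and then linear combinations, gives bounded functions $\varphi_{ij}$ of finite sequences of excursions for which
$$\hat G_{ij}=\sum_{N\ge1}\int\varphi_{ij}(e_1,\dots,e_N)\prod_{p=1}^Nk(e_p)\,de_1\cdots de_N$$
approximates $G_{ij}$ uniformly, as closely as we wish. Only finitely many $N$ occur, and all excursions lie in a compact subset of the interior of $I_\tau$.

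Choose $\varepsilon_0\in(0,\gamma)$ smaller than the distance from that subset to $\{0,\tau\}$. On the paths considered in Lemma A2 whose initial and final spells are shorter than $\varepsilon_0$, set
$$W_\gamma=\varepsilon_0^{-I(i\ne m)-I(j\ne m)}\,\varphi_{ij}(e_1,\dots,e_N).$$
Set $W_\gamma=0$ on all other paths. The calculation leading to (A4) gives
$$\mathbb E\{W_\gamma(B)(1-Y)\mid V\}=\sum_{i,j}\frac{\hat G_{ij}}{\varepsilon_0^2}\int_0^{\varepsilon_0}\!\!\int_0^{\varepsilon_0}Q_\tau(b_{i,\varepsilon}\mid V)\,v_{ij}(\varepsilon,\varepsilon')\,d\varepsilon\,d\varepsilon'.$$

The rates and the $G_{ij}$ are bounded away from zero on $\Theta$. We can therefore choose first $\varphi_{ij}$ and then $\varepsilon_0$ so that
$$|\hat G_{ij}v_{ij}(\varepsilon,\varepsilon')-G_{ij}v_{ij}|\le\gamma\,G_{ij}v_{ij}$$
for all rates in $\Theta$, all $\pi$ and all $\varepsilon,\varepsilon'<\varepsilon_0$. By (A2), the conditional expectation above is within $\gamma$ of a weighted average of the values $Q_\tau(b_{i,\varepsilon}\mid V)$ with $\varepsilon<\gamma$. By (A8), the bias of (3) is at most $\gamma+\omega(\gamma)$. Its standard deviation is at most $\|W_\gamma\|_\infty/\sqrt n$. ∎

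### A.7 Proof of Proposition 6

We use classical extrapolation from Chebyshev nodes [16]. For $t\in[\tau-\delta,\tau]$,
$$\mathbb E\{(1-Y)I(D>t)\mid V,B(0)=m\}=Q_\tau(m\mid V)\,e^{-\alpha(V)t}.$$
This follows from Assumption 4(i) for movers, and is immediate for stayers. The $\lambda_j$ are the Lagrange weights for evaluation at zero. The interpolation remainder formula therefore gives, for $0\le\alpha\le\bar\alpha$,
$$\Big|\sum_j\lambda_je^{-\alpha t_j}-1\Big|\le\frac{\bar\alpha^{J+1}\prod_jt_j}{(J+1)!}\le\frac{(\bar\alpha\tau)^{J+1}}{(J+1)!}.$$
Since $B(0)\perp U\mid Z$, this bounds the bias.

The $\lambda_j$ alternate in sign. The Chebyshev polynomial $\mathsf T_J$, rescaled to $[\tau-\delta,\tau]$, takes alternating values $\pm1$ at the nodes and is interpolated exactly. Hence
$$|W|\le\sum_j|\lambda_j|=\mathsf T_J(2\tau/\delta-1)\le(4\tau/\delta)^J,$$
which bounds the standard deviation. For the stated $J$, we have $(J+1)!=n^{1+o(1)}$ and $C^J=n^{o(1)}$ for every fixed $C>0$. The rate follows. ∎
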